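# Sparse Recovery of Diffusion Dynamics without Identifiability Assumptions: A Dimension-Free Carbery–Wright Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing guarantees for the Lasso in nonlinear diffusion models assume that the dictionary is well conditioned under the unknown law of the process. We show that the noise enforces this property for large classes of dictionaries. Our main result extends the Carbery–Wright inequality to uniformly elliptic diffusions with Lipschitz coefficients. A polynomial of degree $K$ of the state is smaller than $\varepsilon$ times its $L^2$ norm with probability at most $C\varepsilon^{1/K}$. The exponent is optimal, $C$ does not depend on the dimension, and no convexity, reversibility or weak interaction is needed. The inequality also covers trigonometric and other smooth dictionaries. We deduce that about $s\log(dp)$ short trajectories with a common starting point yield the compatibility condition for bounded dictionaries of these types. Here $d$ is the dimension, $p$ the size of the dictionary and $s$ the number of active terms per equation. The Lasso then attains the fast rate, without knowledge of the diffusion coefficient.

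## 1 INTRODUCTION

We consider $N$ independent solutions, each recorded at $n$ equal steps on $[0,1]$, of

$$dX_t=-b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=0, \tag{1}$$

where $W$ is a standard Brownian motion in $\mathbb R^d$ with filtration $(\mathcal F_t)$. The goal is to recover the drift when each of its coordinates is a sparse combination of $p$ known functions.

Recovery is possible only if no sparse combination of these functions nearly vanishes along the trajectories. The statistician has no control over this, because the design is generated by the unknown drift. Lower bounds on the transition density are of little help, as they deteriorate exponentially with $d$. We prove that the required non-degeneracy nevertheless holds with constants independent of $d$.

**Related work.** For linear drifts, the restricted eigenvalue condition has been derived from the model by Ciołek et al. [2020] and Dexheimer and Strauch [2024]. Nakakita [2025] treats repeated linear trajectories.

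For nonlinear drifts, a lower bound on the population Gram matrix is a hypothesis in Aeckerle-Willems et al. [2022], Ciołek et al. [2025], Amorino et al. [2025] and Marushkevych et al. [2025]. It is also Assumption 5 of Bayraktar and Dion-Blanc [2026], whose observation scheme we adopt. Under that hypothesis, they treat general Lipschitz dictionaries. With $s$ and $p$ counted over all equations, and up to logarithms, they require $N\gtrsim d^2p^2s$ and obtain a squared error of order $ds/N+d^2s^3/n$.

Carbery and Wright [2001] proved dimension-free anti-concentration of polynomials under log-concave measures. Glazer and Mikulincer [2022] bounded the variance below in terms of the coefficients for product measures and certain $\ell_p$ balls. Kane [2017] compared a Gaussian polynomial with its derivatives at the same point. Adamczak and Wolff [2015] gave upper bounds on polynomial moments under Sobolev-type inequalities. The law of a nonlinear diffusion is generally neither log-concave nor a product, and we know of no earlier dimension-free Carbery–Wright inequality for it.

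**Our Contribution.**

- **Anti-concentration:** Theorem 3.1 gives the Carbery–Wright inequality, with its sharp exponent, for Lipschitz elliptic diffusions in any dimension. The noise may depend on the state.
- **Identifiability as a conclusion:** Theorem 3.3 proves the compatibility condition for polynomial, trigonometric and Fourier feature dictionaries. The required number of trajectories is linear in $s$ and polylogarithmic in $d$ and $p$.
- **Error bounds:** The squared prediction error of each equation is of order $s\log(dp)/N+s/n$. Polynomial drifts that are only locally Lipschitz are recovered at the cost of logarithmic factors.
- **Role of the assumptions:** Compatibility can fail under a stationary design. Anti-concentration can fail if $\sigma$ is Lipschitz only in operator norm.

**Organisation of the paper.** Section 2 gives the assumptions and the estimator. Section 3 states the results, and Section 4 contains examples and counterexamples. The main proofs are in Appendix A.

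## 2 MODEL AND ESTIMATION METHOD

We observe $X^{(j)}_{t_i}$ for $j\le N$ and $t_i=i/n$, $0\le i\le n$. The $l$-th coordinate of $X^{(j)}_{t_i}-X^{(j)}_{t_{i-1}}$ is denoted by $\Delta X^{(j)}_{i,l}$.

### 2.1 ASSUMPTIONS AND NOTATIONS

For a vector, matrix or tensor, $|\cdot|$ is the Frobenius norm, that is, the square root of the sum of the squared entries.

**Assumption 1 (Lipschitz).** *For all $x,y$, we have $|b(x)-b(y)|\le L|x-y|$ and $|\sigma(x)-\sigma(y)|\le L|x-y|$.*

**Assumption 2 (Ellipticity).** *For all $x$, we have $c_1^{-1}I_d\le\sigma\sigma^T(x)\le c_1I_d$.*

The anti-concentration inequality needs only these two assumptions. For estimation we use scalar functions $\phi_\alpha$, indexed by a set of size $p$, and write $f_\theta=\sum_\alpha\theta_\alpha\phi_\alpha$.

**Assumption 3 (Dictionary).** *The dictionary is of one of the following two types.*

*(I) Interactions. Let $\varphi_1,\dots,\varphi_m$ be smooth, linearly independent functions on $\mathbb R$ that vanish at $0$. They solve a common equation*

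$$\varphi^{(m+1)}=\sum_{j=1}^m\beta_j\,\varphi^{(j)}, \tag{2}$$

*where the functions $\beta_j$ and all their derivatives are bounded. The derivatives of the $\varphi_i$ of orders $0,\dots,m+1$ are $O((1+|y|)^\nu)$ for some $\nu\ge0$. With $\varphi_0=1$, the dictionary is any subfamily of*

$$\phi_\alpha(x)=\prod_{l=1}^d\varphi_{\alpha_l}(x_l),\qquad \alpha\in\{0,\dots,m\}^d,\quad\#\operatorname{supp}\alpha\le k.$$

*We set $K=km$ and $a=k\nu+1$, and let $\mathcal W$ be the set of coordinate vectors.*

*(F) Fourier features. We have $\phi_\alpha(x)=\cos(w_\alpha\cdot x+\tau_\alpha)$, with unit vectors $w_\alpha$ such that*

$$p\max_{\alpha\ne\alpha'}|w_\alpha\cdot w_{\alpha'}|^{K-1}\le\tfrac12$$

*for some integer $K\ge2$. We set $a=1$ and $\mathcal W=\{w_\alpha\}$.*

**Assumption 4 (Mean drift).** *For $w\in\mathcal W$ and $t\le1$, we have $|\mathbb E[w\cdot b(X_t)]|\le L$.*

**Remark 2.1.** Assumption 3 does not involve the unknown process. Type (I) includes:

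- the powers $y,\dots,y^m$;
- the functions $\sin(iy)$ and $1-\cos(iy)$ for $i\le m/2$;
- the functions $y,\log\cosh y,\tanh y$, which are annihilated by $(\partial+4\tanh)(\partial+2\tanh)\partial^2$.

Type (F) includes, with high probability for large $d$, any family of $d^A$ independent uniform directions, with $K$ depending only on $A$.

Throughout, $C$ and $c$ are positive constants that may change between lines. They depend only on $L$, $c_1$ and the structural data: $K$, $k$, the $\varphi_i$, or the sequence $R$ introduced below. Subscripts indicate further dependence. **No constant depends on $d$, $p$, $s$, $n$, $N$, the starting point, or the dimension of the target space of a function.**

We use the norms

$$\|f\|_{n,N}^2=\frac1{nN}\sum_{i,j}f(X^{(j)}_{t_{i-1}})^2,\qquad \|f\|_N^2=\frac1N\sum_j\int_0^1f(X^{(j)}_t)^2dt,\qquad \|f\|_X^2=\mathbb E\int_0^1f(X_t)^2dt.$$

In the last one, $X$ is independent of the data.

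### 2.2 ESTIMATOR

For each coordinate $l$, let

$$\widehat\theta_l\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\Big\{\frac1{nN}\sum_{i,j}\big(n\Delta X^{(j)}_{i,l}+f_\theta(X^{(j)}_{t_{i-1}})\big)^2+\lambda\|\theta\|_1\Big\}. \tag{3}$$

Up to normalisation, this is the contrast of Bayraktar and Dion-Blanc [2026] with the weight $\sigma^{-1}$ removed.

## 3 THEORETICAL STUDY OF THE LASSO ESTIMATOR

### 3.1 ANTI-CONCENTRATION INEQUALITY

For a smooth map $F$ from $\mathbb R^d$ to a Euclidean space, define

$$J_{K,t}F=\Big(\sum_{j=0}^Kt^j|D^jF|^2\Big)^{1/2},\qquad J_KF=J_{K,1}F.$$

Given $K\ge1$ and a sequence $R=(R_j)_{j>K}$, let $\mathcal Q(K,R)$ be the class of maps such that $|D^jF|\le R_jJ_KF$ on $\mathbb R^d$ for every $j>K$. Polynomials of degree at most $K$ form the class $\mathcal Q(K,0)$.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold, and let $X$ start from any deterministic point. Let $F\in\mathcal Q(K,R)$ be non-zero, $0<t\le1$ and $\varepsilon>0$. Then*

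$$\mathbb P\big(|F(X_t)|\le\varepsilon\,J_{K,t}F(X_t)\big)\le C\varepsilon^{1/K}. \tag{4}$$

*Moreover, with $\mathsf m=\|J_{K,t}F(X_t)\|_{L^2}$,*

$$\mathbb P\big(|F(X_t)|\le\varepsilon\,\mathsf m\big)\le C\varepsilon^{1/K},\qquad c\,\mathsf m\le\|F(X_t)\|_{L^q}\le C_q\,\mathsf m\quad(1\le q<\infty). \tag{5}$$

The proof is in Section A.2. Brownian motion with $F(x)=x_1^K$ shows that the exponent cannot be improved.

**Corollary 3.2.** *Let $f$ be a polynomial of degree $K\ge1$.*

1. *In the setting of Theorem 3.1,*
$$\mathbb P\big(|f(X_t)|\le\varepsilon\|f(X_t)\|_{L^2}\big)\le C\varepsilon^{1/K},\qquad c\le\frac{\mathbb Ef(X_t)^2}{\sum_{j\le K}t^j|\mathbb ED^jf(X_t)|^2}\le C.$$
2. *Let $\mu\propto e^{-U}dx$ be a probability measure such that $\nabla U$ is $L$-Lipschitz. Then, with no convexity assumption,*
$$\sup_{y\in\mathbb R}\mu\big(|f-y|\le\varepsilon|D^Kf|\big)\le C\varepsilon^{1/K}.$$

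*Proof.* The first bound follows from (5), since $\|f(X_t)\|_{L^2}\le\mathsf m$. The lower bound on the ratio follows from (5) and Jensen's inequality. For the upper bound, which is of the type proved by Adamczak and Wolff [2015], iterate the inequality

$$\mathbb E|D^jf(X_t)|^2\le|\mathbb ED^jf(X_t)|^2+Ct\,\mathbb E|D^{j+1}f(X_t)|^2$$

given by Lemma A.1.

For part 2, the measure $\mu$ is invariant when $b=\nabla U/2$ and $\sigma=I_d$. Apply (4) to $f-y$ at time $1$, use $J_K(f-y)\ge|D^Kf|$, and integrate over the starting point. □

### 3.2 HIGH PROBABILITY RANDOM SETS

We return to $X_0=0$. Fix $s\ge1$ and $\varepsilon\in(0,1)$, and put $\ell=\log(8dp/\varepsilon)$. Let $\Delta M^{(j)}_{i,l}$ be the $l$-th coordinate of $\int_{t_{i-1}}^{t_i}\sigma(X^{(j)}_u)dW^{(j)}_u$. Define

$$\begin{aligned}
\mathcal T_{\rm mart}&=\Big\{\max_{\alpha,l}\Big|\frac1N\sum_{i,j}\phi_\alpha(X^{(j)}_{t_{i-1}})\Delta M^{(j)}_{i,l}\Big|\le\frac\lambda4\Big\},\\
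\mathcal T_{\rm disc}&=\Big\{\max_\alpha\frac1N\sum_{i,j}\int_{t_{i-1}}^{t_i}\big(\phi_\alpha(X^{(j)}_u)-\phi_\alpha(X^{(j)}_{t_{i-1}})\big)^2du\le\frac{C_0^2}n\Big\},\\
\mathcal T_{\rm comp}&=\Big\{\|\theta_S\|_1\le C_0\sqrt{\#S}\,\|f_\theta\|_{n,N}+\tfrac18\|\theta\|_1\ \text{ for all }\theta\text{ and all }\#S\le s\Big\},\\
\mathcal T_{\rm pop}&=\Big\{\|f_\theta\|_X\le C_0\|f_\theta\|_{n,N}+C_0\sqrt{\ell/N+1/n}\,\|\theta\|_1\ \text{ for all }\theta\Big\}.
\end{aligned}$$

On the cone $\|\theta_{S^c}\|_1\le3\|\theta_S\|_1$, the third event gives $\|\theta_S\|_1\le2C_0\sqrt{\#S}\,\|f_\theta\|_{n,N}$. This is the compatibility condition of Bühlmann and van de Geer [2011]. The fourth event transfers empirical error bounds to a new trajectory.

**Theorem 3.3.** *Under Assumptions 1–4, there is a constant $C_0$ such that, whenever*

$$n\ge C_0,\qquad N\ge C_0(s\ell+\ell^a),\qquad\lambda\ge C_0\sqrt{\ell/N},$$

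*the four events hold simultaneously with probability at least $1-\varepsilon$.*

The proof is in Sections A.3 and A.4. For trigonometric interactions and Fourier features we have $a=1$, so the condition on $N$ is $N\gtrsim s\log(dp/\varepsilon)$.

### 3.3 ORACLE INEQUALITY

**Theorem 3.4.** *On $\mathcal T_{\rm mart}\cap\mathcal T_{\rm disc}\cap\mathcal T_{\rm comp}$, for every $l$ and every $\theta$ with $\|\theta\|_0\le s$,*

$$\|f_{\widehat\theta_l}-f_\theta\|_{n,N}^2+\lambda\|\widehat\theta_l-\theta\|_1\le C\Big(\|b_l-f_\theta\|_N^2+\frac{\|\theta\|_1^2}n+\|\theta\|_0\lambda^2\Big).$$

*Proof.* This is the usual Lasso argument. Put $h=\widehat\theta_l-\theta$, $S=\operatorname{supp}\theta$ and

$$\zeta^{(j)}_i=n\int_{t_{i-1}}^{t_i}\big(b_l(X_u^{(j)})-f_\theta(X^{(j)}_{t_{i-1}})\big)du.$$

By the Jensen and Minkowski inequalities, the root mean square $\bar\zeta$ of these numbers is at most $\|b_l-f_\theta\|_N+C_0\|\theta\|_1/\sqrt n$.

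The residual of $\theta$ in (3) is $n\Delta M^{(j)}_{i,l}-\zeta_i^{(j)}$. Comparing the objective at $\widehat\theta_l$ and at $\theta$ gives

$$\|f_h\|_{n,N}^2\le2\bar\zeta\|f_h\|_{n,N}+\tfrac\lambda2\|h\|_1+\lambda\big(2\|h_S\|_1-\|h\|_1\big).$$

On $\mathcal T_{\rm comp}$ it follows that

$$\|f_h\|_{n,N}^2+\tfrac\lambda4\|h\|_1\le2\big(\bar\zeta+C_0\lambda\sqrt{\#S}\big)\|f_h\|_{n,N}.$$

Young's inequality concludes the proof. □

### 3.4 CONVERGENCE RATES

In this subsection we take

$$n\ge C_0s,\qquad N\ge C_0(s\ell+\ell^a),\qquad\lambda=C_0\sqrt{\ell/N+1/n}. \tag{6}$$

**Corollary 3.5.** *Suppose that Assumptions 1–4 and (6) hold. Let $b_l=f_{\theta_{0,l}}$, with $s_l:=\|\theta_{0,l}\|_0\le s$ and $|\theta_{0,l}|\le L$. With probability at least $1-\varepsilon$, for all $l$,*

$$\|f_{\widehat\theta_l}-b_l\|_X^2\le Cs_l\Big(\frac\ell N+\frac1n\Big),\qquad \|\widehat\theta_l-\theta_{0,l}\|_1\le Cs_l\sqrt{\frac\ell N+\frac1n}.$$

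*For dictionaries of type (F), the first bound also holds for $|\widehat\theta_l-\theta_{0,l}|^2$.*

*Proof.* Put $h=\widehat\theta_l-\theta_{0,l}$. Since $\|\theta_{0,l}\|_1^2\le L^2s_l$, Theorem 3.4 gives $\|f_h\|_{n,N}^2\le Cs_l\lambda^2$ and $\|h\|_1\le Cs_l\lambda$. On $\mathcal T_{\rm pop}$ we then have $\|f_h\|_X^2\le C(s_l\lambda^2+s_l^2\lambda^4)$, and $s\lambda^2\le C$ by (6).

For type (F), Lemma A.3 and (5) give $|h|\le C\|f_h(X_t)\|_{L^2}$ for $t\ge1/2$. Hence $|h|\le C\|f_h\|_X$. □

Up to the form of the logarithm, the term $s\ell/N$ is the minimax rate for linear drifts [Nakakita, 2025]. Thresholding recovers the support when the non-zero coefficients exceed twice the $\ell_1$ bound.

There is also a generative guarantee. For Lipschitz dictionaries, Girsanov's theorem bounds the Kullback–Leibler divergence from the true path law to the fitted one, with the same $\sigma$, by $C(\ell/N+1/n)\sum_ls_l$.

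Nonlinear polynomial drifts are not globally Lipschitz. They are covered by using only the beginning of each path.

**Corollary 3.6.** *Take a dictionary of type (I) with $\varphi_i(y)=y^i$. Let $b_l=f_{\theta_{0,l}}$, with $\|\theta_{0,l}\|_0\le s$ and $|\theta_{0,l}|\le L$. Suppose only that Assumptions 1 and 2, and the bounds $|b_l|\le L$, hold on $[-1,1]^d$.*

*Let $T=c/\log(4dN/\varepsilon)$ with $c$ small enough, and observe $n$ equal steps on $[0,T]$. Apply (3), with the choices (6), to the paths $(X_{Tu}/\sqrt T)_{u\le1}$. Divide the coefficient of $\phi_\alpha$ by $T^{(1+\deg\phi_\alpha)/2}$. With probability at least $1-2\varepsilon$, the resulting estimator satisfies*

$$\max_l\|\widetilde\theta_l-\theta_{0,l}\|_1\le CT^{-(K+1)/2}\,s\sqrt{\ell/N+1/n}.$$

*Proof.* Compose $b$ and $\sigma$ with the projection onto the cube. The modified process satisfies Assumptions 1, 2 and 4, and so does its rescaling.

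If $LT\le1/2$, the exponential martingale inequality shows that a given coordinate of a given path leaves $(-1,1)$ before time $T$ with probability at most $2e^{-1/(8c_1T)}$. For small $c$, no path leaves the cube, except with probability $\varepsilon$.

On that event the original and modified paths agree. The rescaled drift along them has coefficients $T^{(1+\deg\phi_\alpha)/2}\theta_{0,l,\alpha}$. Apply Theorems 3.3 and 3.4, in which the approximation term vanishes, and undo the scaling. □

## 4 ILLUSTRATIONS

### 4.1 MODELS COVERED

A diagonal coefficient $\sigma(x)=\operatorname{diag}(\sigma_l(x_l))$ with $L$-Lipschitz entries satisfies Assumption 1.

- **Recurrent networks.** Let $b(x)=x-\Theta\tanh(x)$, where $\Theta$ has sparse rows and bounded operator norm. That norm need not be small. If $\sigma$ is even, Assumption 4 holds by symmetry and Corollary 3.5 applies.
- **Kuramoto oscillators.** Let $b_l(x)=\omega_l+\sum_i\Theta_{li}\sin(x_l-x_i)$, where $\Theta$ has sparse rows. Corollary 3.5 applies if the $\omega_l$ and the absolute row and column sums of $\Theta$ are bounded.
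- **Lorenz-96.** The drift $b_l(x)=x_l-(x_{l+1}-x_{l-2})x_{l-1}-8$ falls under Corollary 3.6. Its equations are recovered with $N$ and $n$ polylogarithmic in $d$.

### 4.2 THE STARTING POINT MATTERS

Let $b(x)=x$ and $\sigma=I_d$, and consider

$$f_\theta(x)=x_1-\frac2{d-1}\sum_{l\ge2}x_1x_l^2.$$

If $S$ indexes the monomial $x_1$, then $\|\theta_S\|_1=1$ and $\|\theta_{S^c}\|_1=2$. Under the stationary law $\mathcal N(0,I_d/2)$, we have $\mathbb Ef_\theta^2=1/(d-1)$.

The stationary compatibility constant therefore tends to zero, already for $s=1$. For the same equation started at $0$, Theorem 3.3 bounds it away from zero. Repeated short trajectories can thus be better conditioned than one long trajectory.

### 4.3 THE FROBENIUS NORM IS NEEDED

Write points of $\mathbb R^{2D}$ as $(x,y)$, and put

$$u=\sqrt{1+|x|^2}-\sqrt{1+|y|^2},\qquad \Sigma=\sqrt{1+|x|^2}+\sqrt{1+|y|^2},\qquad\psi=\tfrac12\tanh u.$$

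Take $b=0$ and $\sigma=\operatorname{diag}(\sqrt{1-\psi}\,I_D,\sqrt{1+\psi}\,I_D)$. This coefficient is smooth and elliptic, and it is Lipschitz in operator norm uniformly in $D$.

Let $f=|x|^2-|y|^2=\Sigma u$. The process $f(X_t)$ has drift $-2D\psi$. Its expected quadratic variation on $[0,1]$ is at most $6D$, since $\mathbb E|X_t|^2=2Dt$. Itô's formula for $f^2$ therefore gives

$$\int_0^1\mathbb E[\Sigma\,u\tanh u]\,dt\le3.$$

Now use $\mathbb E\Sigma\le C\sqrt D$ and $|u|\le\eta+u\tanh u/\tanh\eta$, with $\eta=D^{-1/4}$. We obtain $\int_0^1\mathbb E|f(X_t)|dt\le CD^{1/4}$. Since $|D^2f|=\sqrt{8D}$, inequality (4) cannot hold with a constant independent of $D$.

## 5 CONCLUSION AND LIMITATIONS

Polynomials of a Lipschitz elliptic diffusion obey the Gaussian small-ball bound in every dimension. For the dictionaries of Assumption 3, this turns the identifiability hypothesis of sparse drift estimation into a theorem.

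We have not tracked the dependence of the constants on $K$. The results therefore concern bounded degree and frequency, and do not cover wavelet dictionaries of growing resolution. We also make no claim that the discretisation term $s/n$ is optimal.

## A PROOFS

In Sections A.1 and A.2, only Assumptions 1 and 2 are in force, and the starting point is arbitrary. Two facts are used repeatedly.

**Scaling.** Let $0<r^2\le t\le1$. Conditionally on $\mathcal F_{t-r^2}$, the process $(X_{t-r^2+r^2u}/r)_{u\ge0}$ has a deterministic starting point and coefficients $rb(r\,\cdot)$ and $\sigma(r\,\cdot)$. These satisfy Assumptions 1 and 2 with the same constants.

**Calculus.** The Leibniz and Faà di Bruno formulas are sums of tensor products, possibly with contractions between different factors. The number of terms depends only on the order of differentiation. The Frobenius norm is submultiplicative under these operations, so the resulting constants do not depend on any dimension.

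### A.1 TECHNICAL LEMMAS

The first lemma follows the classical semigroup argument [Bakry et al., 2014].

**Lemma A.1.** *Let $h$ be a scalar or vector-valued $C^1$ function whose derivative has polynomial growth. For $t\le1$ and $q\ge2$,*

$$\|h(X_t)-\mathbb Eh(X_t)\|_{L^q}\le C\sqrt{qt}\,\|Dh(X_t)\|_{L^q}.$$

*For scalar Lipschitz $h$, the right side may be replaced by $C\sqrt{qt}\operatorname{Lip}(h)$.*

*Proof.* Suppose first that $h$ is scalar, and that $h,b,\sigma$ are smooth with bounded derivatives. Let $(P_t)$ be the semigroup, and let $\partial_vX_t$ be the derivative of the solution with respect to its starting point in direction $v$.

Itô's formula and Gronwall's lemma give $\mathbb E|\partial_vX_t|^2\le e^{(2L+L^2)t}|v|^2$. This step uses the Frobenius norm in Assumption 1. By the Cauchy–Schwarz inequality, $|\nabla P_th|^2\le CP_t|\nabla h|^2$. Moreover,

$$h(X_t)-\mathbb Eh(X_t)=\int_0^t\nabla P_{t-u}h(X_u)\cdot\sigma(X_u)\,dW_u.$$

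The quadratic variation of this integral is at most $C\int_0^t\mathbb E[|\nabla h(X_t)|^2\mid\mathcal F_u]du$. The Burkholder–Davis–Gundy (BDG) inequality holds with constant $C\sqrt q$. Together with the Minkowski and Jensen inequalities, it gives the claim.

The general scalar case follows by truncating and mollifying $h$, and by mollifying $b$ and $\sigma$. Mollification preserves Assumption 1 and the upper bound on $\sigma$, which are all that we used.

For vector-valued $h$, apply the scalar bound to $g\cdot h$, where $g$ is standard Gaussian, and average the $q$-th powers over $g$. With $\gamma_q=\mathbb E|g_1|^q$, we have $\mathbb E|g\cdot y|^q=\gamma_q|y|^q$ and $\mathbb E|A^Tg|^q\le\gamma_q|A|^q$. The constant is therefore unchanged. □

The next lemma is the case $K=1$. Extracting a Gaussian variable from a short final time interval is an idea of Fournier and Printems [2010] and Debussche and Romito [2014]. Here we cannot freeze $\sigma$, because the process moves a distance of order $r\sqrt d$ in time $r^2$. We use the concentration of a scalar quadratic variation instead.

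**Lemma A.2.** *Let $F$ be smooth and vector-valued, with $|DF|+|D^2F|\le A$ on $\mathbb R^d$. Then*

$$\mathbb P\big(|F(X_1)|\le\varepsilon,\ |DF(X_1)|\ge1\big)\le C_A\,\varepsilon.$$

*Proof.* Constants in this proof may depend on $A$.

*Step 1: reduction to a scalar function.* Let $g$ be an independent standard Gaussian vector. Put

$$f=g\cdot F,\qquad Y=f(X_1),\qquad V=|\nabla f(X_1)|.$$

Then $\|\nabla f(X_1)\|_{L^q}+\|D^2f(X_1)\|_{L^q}\le C_q$.

Fix a value of $X_1$ with $|F|\le\varepsilon$ and $|DF|\ge1$. Averaging over $g$ alone, $V^2$ has mean $|DF|^2$ and second moment at most $3|DF|^4$. By the Paley–Zygmund inequality, $V\ge1/2$ with probability at least $3/16$. By Chebyshev's inequality, $|Y|>4\varepsilon$ with probability at most $1/16$. The probability in the lemma is thus at most $8\,\mathbb P(|Y|\le4\varepsilon,\ V\ge1/2)$.

It is therefore enough to prove the case $\gamma=1$ of the statement

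$$H(\gamma):\qquad \mathbb P(|Y|\le\varepsilon,\ V\ge\kappa)\le C_\kappa\,\varepsilon^\gamma\quad\text{for all }\varepsilon,\kappa>0.$$

The case $\gamma=0$ is trivial.

*Step 2: Gaussian approximation at scale $r\le1$.* Let $\mathcal G$ be generated by $g$ and $\mathcal F_{1-r^2}$, and let $\mathbb E'$ denote expectation given $\mathcal G$. Set

$$\bar Y=\mathbb E'Y,\qquad v=\mathbb E'\nabla f(X_1).$$

Apply Lemma A.1 conditionally on $\mathcal G$, first to $\nabla f$ and then to $x\mapsto f(x)-v\cdot x$. This gives

$$\|\nabla f(X_1)-v\|_{L^q}\le C_qr,\qquad \|Y-\bar Y-v\cdot(X_1-\mathbb E'X_1)\|_{L^q}\le C_qr^2.$$

Let $M_t=\int_{1-r^2}^tv\cdot\sigma(X_u)dW_u$. Then

$$v\cdot(X_1-\mathbb E'X_1)=M_1-\int_{1-r^2}^1\big(v\cdot b(X_u)-\mathbb E'[v\cdot b(X_u)]\big)du.$$

By Lemma A.1, the last integral has $L^q$ norm at most $C_qr^3$.

Put $\varsigma^2=\mathbb E'\langle M\rangle_1$. By ellipticity, $c_1^{-1}r^2|v|^2\le\varsigma^2\le c_1r^2|v|^2$. The function $x\mapsto|\sigma(x)^Tv|^2$ is $C|v|^2$-Lipschitz, so Lemma A.1 also gives

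$$\|\langle M\rangle_1-\varsigma^2\|_{L^q}\le C_qr^3.$$

By the Dambis–Dubins–Schwarz theorem, $M_1=B_{\langle M\rangle_1}$ for a Brownian motion $B$ independent of $\mathcal G$, on an enlarged space if necessary. Both $\langle M\rangle_1$ and $\varsigma^2$ are stopping times of the time-changed filtration. With $G=B_{\varsigma^2}$, the BDG inequality yields $\|M_1-G\|_{L^q}\le C_qr^{3/2}$.

Altogether,

$$Y=\bar Y+G+\mathcal E,\qquad\|\mathcal E\|_{L^q}\le C_qr^{3/2},\qquad\|G\|_{L^q}+\big\|V-|v|\big\|_{L^q}\le C_qr, \tag{7}$$

and the conditional law of $G$ given $\mathcal G$ is $\mathcal N(0,\varsigma^2)$.

*Step 3: improvement of the exponent.* Assume $H(\gamma)$ for some $\gamma\in[0,1]$. Fix $\kappa$, on which constants may now depend.

Let $\omega:[0,\infty)\to[0,1]$ be Lipschitz, equal to $0$ on $[0,\kappa/2]$ and to $1$ on $[\kappa,\infty)$. Let $\rho$ be a smooth even probability density, supported in $[-1,1]$ and positive on $[-1/2,1/2]$. Define

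$$\rho_\delta=\delta^{-1}\rho(\cdot/\delta),\qquad\psi_\delta=\rho_\delta-\rho_{2\delta},\qquad I_\delta=\mathbb E[\omega(V)\psi_\delta(Y)].$$

Take $r=\delta^{8/9}$ and $\eta=1/60$, with $\delta\le1$ small enough that $r^{1-\eta}\le\kappa/8$. Consider the events

$$\begin{aligned}
\mathcal A&=\big\{|\mathcal E|\le r^{3/2-\eta},\ |G|\le r^{1-\eta},\ \big|V-|v|\big|\le r^{1-\eta}\big\},\\
\mathcal B&=\big\{|\bar Y|\le4r^{1-\eta},\ |v|\ge\kappa/4\big\}\in\mathcal G.
\end{aligned}$$

By (7) and Markov's inequality with large $q$, we have $\mathbb P(\mathcal A^c)\le Cr^{10}$. On $\mathcal A\setminus\mathcal B$, either $|Y|>2\delta$ or $V<\kappa/2$, so $\omega(V)\psi_\delta(Y)=0$. On $\mathcal A\cap\mathcal B$, we have $|Y|\le6r^{1-\eta}$ and $V\ge\kappa/8$. Hence $H(\gamma)$ gives

$$\mathbb P(\mathcal B)\le Cr^{(1-\eta)\gamma}.$$

Since $|\psi_\delta|\le C/\delta$ and $|\psi_\delta'|\le C/\delta^2$, on $\mathcal A$ we have

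$$\big|\omega(V)\psi_\delta(Y)-\omega(|v|)\psi_\delta(\bar Y+G)\big|\le C\Big(\frac{r^{1-\eta}}\delta+\frac{r^{3/2-\eta}}{\delta^2}\Big)\le Cr^{-\eta}\delta^{-2/3}.$$

The function $\psi_\delta$ has integral zero and first moment zero. A second-order expansion of the density of $G$ therefore shows that, on $\mathcal B$,

$$|\mathbb E'\psi_\delta(\bar Y+G)|\le C\delta^2/\varsigma^3\le C\delta^2/r^3=C\delta^{-2/3}.$$

Combining these estimates,

$$|I_\delta|\le Cr^{(1-\eta)\gamma-\eta}\delta^{-2/3}+Cr^{10}/\delta\le C\delta^{8\gamma/9-7/10}.$$

After enlarging $C$, this holds for all $\delta\le1$. For dyadic $\varepsilon\le1$, write $\rho_\varepsilon=\rho_1+\sum\psi_\delta$, where the sum is over dyadic $\delta\in[\varepsilon,1)$. Then

$$\mathbb P(|Y|\le\varepsilon/2,\ V\ge\kappa)\le C\varepsilon\,\mathbb E[\omega(V)\rho_\varepsilon(Y)]\le C\varepsilon\Big(1+\sum_\delta\delta^{8\gamma/9-7/10}\Big).$$

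Thus $H(\gamma)$ implies $H(8\gamma/9+3/10)$ if $8\gamma/9<7/10$. It implies $H(1)$ if $8\gamma/9>7/10$. Starting from $0$, we successively obtain the exponents $3/10$, $17/30$, $217/270$ and $1$. □

### A.2 PROOF OF THEOREM 3.1

For $t\le1$, the dilation $F(\sqrt t\,\cdot)$ belongs to $\mathcal Q(K,R)$. By scaling we may therefore take $t=1$. We write $\mathbb P_r$ and $\mathbb E_r$ for conditioning on $\mathcal F_{1-r^2}$.

*Step 1: normalisation.* Put $J=J_KF$. The Leibniz formula gives $|D^j(J^2)|\le C_jJ^2$. As $F$ is non-zero, Gronwall's lemma shows that $J$ never vanishes. By the Faà di Bruno formula,

$$|D^j(J^{\pm1})|\le C_jJ^{\pm1}. \tag{8}$$

Hence $F/J$ has bounded derivatives of every order. Applying the Leibniz formula to $F=J\cdot(F/J)$ gives $J_K(F/J)\ge c$.

To prove (4), we may thus replace $F$ by a constant multiple of $F/J$ and show that

$$|D^jF|\le C_j\ \ (j\ge0)\quad\text{and}\quad J_KF\ge1\quad\Longrightarrow\quad\mathbb P(|F(X_1)|\le\varepsilon)\le C\varepsilon^{1/K}. \tag{9}$$

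We may assume $\varepsilon\le1/2$. For $K=1$, the inequality $|F|\le1/2$ forces $|DF|\ge1/2$. In that case (9) follows from Lemma A.2 applied to $2F$.

*Step 2: induction on $K$.* Let $K\ge2$, and assume (4) at order $K-1$ for every sequence $R$. As in the proof of van der Corput's lemma, we split according to the size of the lower derivatives. Define

$$\mathbf u=(F,DF,\dots,D^{K-1}F),\qquad U=|\mathbf u(X_1)|.$$

The map $\mathbf u$ satisfies the hypotheses of (9) at order one. Therefore

$$\mathbb P(U\le y)\le Cy\qquad(y>0). \tag{10}$$

Let $\chi$ be a smooth function equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. For $r\le1$, define

$$F_r(y)=\Big(r^{-K}F(ry),\ \chi\big(|\mathbf u(ry)/r|^2\big)\Big).$$

We claim that $F_r\in\mathcal Q(K-1,R')$, with $R'$ independent of $r$. This follows from two bounds.

- *We have $J_{K-1}F_r\ge1/2$.* Where $|\mathbf u(ry)|\le r/2$, the last component equals $1$. Elsewhere the first component contributes at least $r^{-1}|\mathbf u(ry)|\ge1/2$.
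- *We have $|D^jF_r|\le C_j$ for $j\ge K$.* For the first component this holds because $r^{j-K}\le1$. The map $y\mapsto\mathbf u(ry)/r$ has bounded derivatives of all positive orders, and has norm at most $1$ on the support of the last component. The chain rule then bounds the derivatives of that component.

On $\{U\ge r\}$ we have $|F_r(X_1/r)|=r^{-K}|F(X_1)|$. By scaling and the induction hypothesis,

$$\mathbb P_r\big(|F(X_1)|\le\varepsilon,\ U\ge r\big)\le C(\varepsilon/r^K)^{1/(K-1)}. \tag{11}$$

Next put $\pi_r=\mathbb P_r(U\le2r)$ and $\bar U=\mathbb E_rU$. Since $|\mathbf u|$ is Lipschitz, Lemma A.1 gives

$$\pi_r\le C\exp\big(-c(\bar U/r-2)_+^2\big).$$

By Markov's inequality, $\mathbb P_r(U\le2\bar U)\ge1/2$. With (10), this gives $\mathbb P(\bar U\le y)\le2\,\mathbb P(U\le2y)\le Cy$. Summing over the events $\{(i-1)r\le\bar U<ir\}$, $i\ge1$, we obtain

$$\mathbb E\big[\pi_r^{1/(2K)}\big]\le Cr. \tag{12}$$

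The conditional probability of $\{|F(X_1)|\le\varepsilon,\ r\le U<2r\}$ is bounded both by (11) and by $\pi_r$. Take the geometric mean of these bounds, with weights $1-1/(2K)$ and $1/(2K)$, and use (12). This yields

$$\mathbb P\big(|F(X_1)|\le\varepsilon,\ r\le U<2r\big)\le Cr\Big(\frac{\varepsilon^{1/K}}r\Big)^{(K-1/2)/(K-1)}.$$

The last exponent exceeds one. The sum over dyadic $r\in[\varepsilon^{1/K},1/2]$ is therefore at most $C\varepsilon^{1/K}$.

The remaining cases are $U<2\varepsilon^{1/K}$, which is covered by (10), and $U\ge1$, which is covered by (11) with $r=1$. This proves (9), and hence (4).

*Step 3: proof of (5).* We return to the original $F$ and to $J=J_KF$. Put

$$\mu=\exp\big(\mathbb E\log J(X_1)\big),\qquad h=\log\big(J(X_1)/\mu\big).$$

By (8), $\log J$ is Lipschitz, so $h$ is sub-Gaussian by Lemma A.1. Consequently $\mu\le\|J(X_1)\|_{L^q}\le C_q\mu$. In particular, $\mathsf m$ and $\mu$ are comparable. Since $|F|\le J$, the upper moment bound in (5) follows.

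As $J_{K,r^2}F\ge r^KJ$, inequality (4) and the Markov property give

$$\mathbb P_r\big(|F(X_1)|\le\delta J(X_1)\big)\le C\delta^{1/K}/r. \tag{13}$$

For $i\ge1$, let $\xi_i=\mathbb E_{2^{-i}}h-\mathbb E_{2^{-i+1}}h$. Then $h=\sum_i\xi_i$ almost surely, and $\|\xi_i\|_{L^q}\le C\sqrt q\,2^{-i}$ by Lemma A.1.

Choose weights $\omega_i$ proportional to $2^{-i/2}$ and summing to one, and put $Z_i=|\xi_i|/\omega_i$. The variable $Z_i$ is sub-Gaussian at scale $C2^{-i/2}$, so

$$\mathbb E\big[e^{Z_i}\mathbf 1_{Z_i>1}\big]\le Ce^{-c2^i}.$$

Suppose that $|F(X_1)|\le\varepsilon\mu=\varepsilon e^{-h}J(X_1)$. If $h\ge-1$, then $|F(X_1)|\le e\varepsilon J(X_1)$. Otherwise, some $i$ satisfies $\xi_i/\omega_i\le h$, because $h$ is a weighted average of these ratios. For that $i$ we have $Z_i>1$ and $|F(X_1)|\le\varepsilon e^{Z_i}J(X_1)$.

The variable $Z_i$ is $\mathcal F_{1-4^{-i}}$-measurable. Applying (13) with $r=1$ and with $r=2^{-i}$ gives

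$$\mathbb P(|F(X_1)|\le\varepsilon\mu)\le C\varepsilon^{1/K}\Big(1+\sum_i2^i\,\mathbb E\big[e^{Z_i}\mathbf 1_{Z_i>1}\big]\Big)\le C\varepsilon^{1/K}.$$

This is the first part of (5). Taking $\varepsilon$ to be a small constant gives the lower moment bound. □

### A.3 PROPERTIES OF THE DICTIONARIES

From now on, $X_0=0$ and Assumptions 1–4 hold. For $w\in\mathcal W$, Assumption 4 and Lemma A.1 give $\|w\cdot b(X_t)\|_{L^q}\le C\sqrt q$. By the BDG inequality,

$$\|w\cdot(X_t-X_u)\|_{L^q}\le C\sqrt{q|t-u|}. \tag{14}$$

The growth condition in Assumption 3 and Hölder's inequality then give

$$\|\phi_\alpha(X_t)\|_{L^q}\le Cq^{a/2},\qquad\|\phi_\alpha(X_t)-\phi_\alpha(X_u)\|_{L^q}\le Cq^{a/2}\sqrt{|t-u|}. \tag{15}$$

**Lemma A.3.** *All the functions $f_\theta$ belong to one class $\mathcal Q(K,R)$, where $R$ depends only on the structural data. For all $\theta$, $S$ and $t\le1$,*

$$\|\theta_S\|_1\le C\sqrt{\#S}\;\mathbb E\,J_Kf_\theta(X_t)+C\sqrt t\,\|\theta\|_1. \tag{16}$$

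*For type (F), we also have $|\theta|\le\sqrt2\,J_Kf_\theta$ everywhere.*

*Proof. Type (F).* For $j\ge K-1$, the Gram matrix of the tensors $w_\alpha^{\otimes j}$ has its eigenvalues in $[1/2,3/2]$, by Gershgorin's theorem. Hence $|D^jf_\theta(x)|^2$ lies between $1/2$ and $3/2$ times

$$\sum_\alpha\theta_\alpha^2\,\cos^{(j)}(w_\alpha\cdot x+\tau_\alpha)^2.$$

Adding the orders $K-1$ and $K$ gives $(J_Kf_\theta)^2\ge|\theta|^2/2$. Also $|D^jf_\theta|^2\le3|\theta|^2/2$ for $j>K$. All the claims follow.

*Type (I).* We may assume that the dictionary contains all the admissible products. For $B\subset\{1,\dots,d\}$ with $\#B\le k$, let $\mathbf d_B(x)$ be the vector of the derivatives $\partial^\gamma f_\theta(x)$ with $\operatorname{supp}\gamma=B$ and $\max_l\gamma_l\le m$. These have order at most $K$, so

$$\sum_B|\mathbf d_B|^2\le(J_Kf_\theta)^2.$$

By differentiating (2), every $\varphi^{(j)}$ with $j\ge1$ is a combination of $\varphi',\dots,\varphi^{(m)}$ with bounded coefficients. These coefficients are the same for $\varphi_0,\dots,\varphi_m$. It follows that $|\partial^\gamma f_\theta|\le C_j|\mathbf d_B|$ for every multi-index $\gamma$ of order $j$ and support $B$ with $\#B\le k$. If the support has more than $k$ elements, then $\partial^\gamma f_\theta=0$. For given $j$ and $B$, the number of such entries of $D^jf_\theta$ is at most $k^j$. Thus $|D^jf_\theta|\le C_jJ_Kf_\theta$.

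The matrix $(\varphi_i^{(j)}(0))_{1\le i,j\le m}$ is invertible, by linear independence and uniqueness for (2). We can therefore choose constant linear combinations $\Lambda_1,\dots,\Lambda_m$ of $\partial,\dots,\partial^m$ such that $\Lambda_i\varphi_{i'}(0)=\mathbf 1_{i=i'}$. Let $\Lambda_\alpha$ act as $\Lambda_{\alpha_l}$ on each variable $l\in\operatorname{supp}\alpha$. Then

$$\sum_\alpha|\Lambda_\alpha f_\theta|^2\le C(J_Kf_\theta)^2,\qquad\Lambda_\alpha f_\theta(0)=\theta_\alpha.$$

The second identity uses $\varphi_i(0)=0$ for $i\ge1$.

For a given $\alpha'$, the function $\Lambda_\alpha\phi_{\alpha'}$ vanishes unless $\operatorname{supp}\alpha\subset\operatorname{supp}\alpha'$. This leaves at most $(m+1)^k$ indices $\alpha$. Each remaining function depends on at most $k$ variables and has a gradient of polynomial growth. By (14) with $u=0$,

$$\mathbb E\sum_\alpha|\Lambda_\alpha f_\theta(X_t)-\theta_\alpha|\le C\sqrt t\,\|\theta\|_1.$$

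The triangle and Cauchy–Schwarz inequalities on $S$ give (16). □

Fix a constant $t_*\in(0,1)$ for which the last term of (16) is at most $\|\theta\|_1/16$. For $t\in[t_*/2,t_*]$, we have $J_Kf_\theta\le CJ_{K,t}f_\theta$. Hence (5) gives

$$\|\theta_S\|_1\le C\sqrt{\#S}\,\|f_\theta(X_t)\|_{L^2}+\tfrac1{16}\|\theta\|_1. \tag{17}$$

### A.4 CONTROL OF THE RANDOM SET PROBABILITY

We use the following consequence of Theorem 3.1 of Kuchibhotla and Chakrabortty [2022]. Let $Y_j$ be i.i.d. with $\|Y_1\|_{L^q}\le Cq^a$ for all $q\ge1$, where $a\ge1$. Then, for $q\ge2$,

$$\Big\|\sum_{j\le N}(Y_j-\mathbb EY_j)\Big\|_{L^q}\le C\big(\sqrt{qN}+q^a\big).$$

When $N\ge\ell^a$, the average $\bar Y$ therefore satisfies

$$\|\bar Y\|_{L^\ell}\le C,\qquad\mathbb P(|\bar Y|>eC)\le e^{-\ell}. \tag{18}$$

#### A.4.1 The Martingale and Discretisation Sets

By (15) and Minkowski's inequality, (18) applies to $\|\phi_\alpha\|_{n,N}^2$. It also applies to $n$ times the average that defines $\mathcal T_{\rm disc}$. Outside an event of probability $2pe^{-\ell}$, the set $\mathcal T_{\rm disc}$ therefore holds and $\max_\alpha\|\phi_\alpha\|_{n,N}\le C$.

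Each sum in $\mathcal T_{\rm mart}$ is the terminal value of a continuous martingale. Its quadratic variation is at most $c_1\|\phi_\alpha\|_{n,N}^2/N$. By the exponential martingale inequality, the additional probability that $\mathcal T_{\rm mart}$ fails is at most $2dp\,e^{-cN\lambda^2}$. For large $C_0$, this is at most $2dp\,e^{-\ell}$.

#### A.4.2 Compatibility Condition

We follow the small-ball method [Lecué and Mendelson, 2017]. Define

$$Z_t=\sup_{\|\theta\|_1\le1}\Big|\frac1N\sum_j\big(|f_\theta(X_t^{(j)})|\wedge1\big)-\mathbb E\big(|f_\theta(X_t)|\wedge1\big)\Big|.$$

Symmetrisation, the contraction principle and the maximal inequality for Rademacher sums give

$$\mathbb EZ_t\le C\sqrt{\frac{\log(2p)}N}\Big(\mathbb E\max_\alpha\frac1N\sum_j\phi_\alpha(X_t^{(j)})^2\Big)^{1/2}\le C\sqrt{\frac\ell N}.$$

The last step uses (18) and $p^{1/\ell}\le e$.

Changing one trajectory changes $Z_t$ by at most $1/N$. McDiarmid's inequality thus gives $\|Z_t\|_{L^\ell}\le C\sqrt{\ell/N}$. By the Minkowski and Markov inequalities, with probability at least $1-e^{-\ell}$,

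$$\Big(\frac1n\sum_iZ_{t_{i-1}}^2\Big)^{1/2}\le C\sqrt{\ell/N}. \tag{19}$$

Let $\|\theta\|_1=1$. By Lemma A.3 and (5), we have $|f_\theta(X_t)|\ge c\|f_\theta(X_t)\|_{L^2}$ with probability at least $1/2$. At $t=0$ this is trivial. By (15), $\|f_\theta(X_t)\|_{L^2}\le C$. Therefore

$$\|f_\theta(X_t)\|_{L^2}\le C\,\mathbb E\big(|f_\theta(X_t)|\wedge1\big)\le C\Big(\frac1N\sum_jf_\theta(X_t^{(j)})^2\Big)^{1/2}+CZ_t.$$

Take the root mean square over the grid and use homogeneity. On the event (19), every $\theta$ satisfies

$$\Big(\frac1n\sum_i\mathbb Ef_\theta(X_{t_{i-1}})^2\Big)^{1/2}\le C\|f_\theta\|_{n,N}+C\sqrt{\ell/N}\,\|\theta\|_1. \tag{20}$$

By (15), $\|f_\theta\|_X$ exceeds the left side by at most $C\|\theta\|_1/\sqrt n$. This proves $\mathcal T_{\rm pop}$.

If $n\ge4/t_*$, a proportion at least $t_*/4$ of the grid lies in $[t_*/2,t_*]$. Averaging (17) over these times and using (20), we obtain

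$$\|\theta_S\|_1\le C\sqrt{\#S}\,\|f_\theta\|_{n,N}+\Big(\frac1{16}+C\sqrt{\frac{s\ell}N}\Big)\|\theta\|_1.$$

For large $C_0$, the last coefficient is at most $1/8$. This proves $\mathcal T_{\rm comp}$.

The total failure probability is at most $(2p+2dp+1)e^{-\ell}\le\varepsilon$, which completes the proof of Theorem 3.3. □
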